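# Tree of Trapezoids: Near-Optimal Boundary Structure at Any SNR in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the boundary structure of a noisy image can be fitted globally, with near-optimal accuracy, in almost linear time. For every $\varepsilon>0$ we give a deterministic algorithm that partitions an $N$-pixel image into colored trapezoids in time $O(N^{1+\varepsilon})$. If the image is a blurred view of a polygonal scene with $k$ edges and the noise level is $\sigma$, the total squared error is at most $\sigma^2k\operatorname{polylog}N$. Up to the logarithms, this cannot be improved even when the edges are known. Nothing is assumed about the lengths, angles, spacing or contrasts of the edges, or about the degrees of the junctions. The algorithm is told neither $k$ nor the blur. On an arbitrary image it competes with the best such scene, in every window at once.

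## 1. Introduction

A faint boundary can be seen only by pooling many pixels on either side of it, and the right pixels to pool depend on the boundary. If the boundaries were known, averaging over each of $k$ regions would leave a total squared error of about $\sigma^2k$, however long, thin or crowded the regions were. The basic question at low SNR is how close one can come to this when the boundaries are unknown, and at what computational cost.

The field of junctions of Verbin and Zickler [1] gives experimental evidence that much is possible. It fits $M$ wedges to every $R\times R$ patch and asks overlapping patches to agree. When they agree exactly, they describe a polygonal scene. However, its guarantee covers only one noiseless patch with a known vertex. Its optimization can stop at a local minimum, and it resolves only one scale $R$. Searching over all polygonal scenes would avoid these problems, but takes exponential time. Fast searches over tilings by squares lose a polynomial factor as soon as a few edges run close together.

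We introduce a model, the *tree of trapezoids*, that is both fast to optimize exactly and as expressive as all polygonal scenes, up to logarithmic factors. Its error is within a polylogarithmic factor of $\sigma^2k$, with no choice of $R$ or $M$ and no initialization. As far as we know, no earlier algorithm with close to linear running time has such a guarantee.

The difficulty is that there are about $N^2$ lines between pixels, and many more trapezoids. We keep only trapezoids whose corners are rounded to a precision that depends on their thickness. This leaves an almost linear number, but a rounded cut no longer follows an edge, and the errors it creates could multiply at every level of the tree. We show that they can be confined to slivers that become thinner at a doubly exponential rate, so only a few rounds of repair are needed.

Section 3 defines the model. Section 4 gives the algorithm, the main theorem, and the two geometric results behind it. Section 5 applies the theorem to smoothing, boundary detection, junctions and curved contours. Complete proofs are in the supplement that follows the references.

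## 2. Related Work

**Junction models.** The field of junctions has been extended to volumes [2]. Sarkar and Baichoo [3] prove parametric rates for one junction of separated rays under an unknown blur. We consider whole scenes with any number of junctions and no separation.

**Detection at low SNR.** Fast multiscale searches can detect a single geometric object near the statistical limit [4] and can trace faint curves [5]. They do not give an error bound for a complete segmentation.

**Adaptive partitions.** The closest earlier method is Donoho's wedgelets [6], which minimizes penalized squared error over quadtrees with one edge per leaf. We use the same kind of objective and the same dynamic programming principle. Wedgelets, curvelets [7] and bandlets [8] nearly attain the minimax rates [9] for classes of smooth contours. Bandlets also allow blur, provided that edges do not meet tangentially. Bounds proportional to the number of regions are known for axis-parallel rectangles [10]. None of these results competes with every polygonal partition.

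**Free triangulations.** The best triangulation with $k$ triangles is a long-standing benchmark for image representation, about which few rigorous results are available [11]. Demaret *et al.* [12] prove statistical rates for the penalized best triangulation, without an efficient way to find it. For noiseless data and maximum error, Agarwal and Suri [13] prove NP-hardness and obtain $O(k\log k)$ pieces by a trapezoid dynamic program with running time $O(N^8)$.

**Borrowed tools.** Our reference tree is a variant of the binary space partition of Paterson and Yao [14]. Building digital lines from their halves comes from fast Radon transforms [15]. The treatment of blur uses the ideas of Whitney decomposition and snap rounding, and the statistical step is standard model selection [8, 16]. The new parts are the family of cells and Theorems 2 and 3.

## 3. Tree of Trapezoids

Let the pixels be $\Omega=\{0,\dots,n-1\}^2$, with $n=2^L$ and $N=n^2$. We assume that $L$ exceeds an absolute constant. Logarithms have base 2, and $c,C$ denote positive absolute constants.

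Closed segments are *non-crossing* if their relative interiors are disjoint. Their *faces* are the components of the complement of their union. A *scene with $k$ edges*, $k\ge1$, is a function $g:\mathbb R^2\to[0,1]$ that is constant on each face of $k$ non-crossing segments. The endpoints of the segments are its *vertices*.

A camera records $\phi*g$ at the pixels. We allow any *blur*
$$\phi=G_s*\nu ,$$
where $G_s$ is the isotropic Gaussian with standard deviation $s\ge1/L$, and $\nu$ is a probability measure on the disc of radius $Ls$. For example, $\nu$ can be the pixel aperture. Any fixed positive $s$ is allowed once the image is large enough.

We observe $I=f+\xi$. The clean image $f$ is arbitrary, and the noise satisfies
$$\mathbb E\,e^{\langle\xi,w\rangle}\le e^{\sigma^2\|w\|^2/2}\qquad\text{for all }w\in\mathbb R^\Omega. \tag{1}$$
This includes white Gaussian noise, and correlated Gaussian noise whose covariance has norm at most $\sigma^2$.

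### 3.1. Lines and Cells

A parameter $V\in[2,n]$ trades time against accuracy. Set
$$W=2^{11}LV,\qquad h(u)=Wu^{6/5}.$$
A *unit* is a power of two in $[1,n]$. We write $\lfloor z\rfloor_u$ and $\lceil z\rceil_u$ for rounding to a multiple of $u$. For an interval $J$, we write $jJ$ for the concentric interval that is $j$ times as long.

A *line* consists of a dyadic interval $J=[x_0,x_0+\ell]\subseteq[0,n]$, with $\ell\ge1$, and two integer end heights $a,b\in[0,n]$. Its *chord* is the straight segment between its ends, and its *slope* is $m=|b-a|/\ell$. If $\ell\ge2$, its height at the midpoint is
$$\max_{\text{units }u}\ \Big\lfloor \frac{a+b}{2}-\max\{0,\,m-h(u)\}\Big\rfloor_u . \tag{2}$$
Applying this rule to the two halves, recursively, gives a height at every integer of $J$. The rule rounds steep lines more coarsely, which keeps their number small. It also preserves vertical order (Lemma 1).

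A *cell* consists of a bottom and a top line over the same $J$, with the top at least as high as the bottom at both ends. It contains the pixels $(x,y)$ with
$$x_0\le x<x_0+\ell,\qquad \text{bottom}(x)\le y<\text{top}(x).$$
Its *outline* is the trapezoid between the two chords. The *thickness* of a cell or trapezoid is the length of its longer vertical side. A cell of width one is a *run*. We store a run with its right heights set equal to its left heights, which does not change its pixels.

A cell is *admissible with unit $u$* if its four corner heights are multiples of $u$, and its thickness and both slopes are at most $h(16u)$.

### 3.2. Splits and Models

An admissible cell can be split in two ways, provided both parts are admissible.

- A *bisection* replaces both lines by their left and right halves.
- A *cut* inserts a third line between the bottom and the top, leaving two parts of positive thickness. Its end heights must be multiples of a unit with which the cell is admissible. Runs are cut horizontally.

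Both operations partition the pixels of the cell.

A *window* $Q$ is any axis-parallel rectangle of pixels. It has a standard partition into at most $4L^2$ products of dyadic intervals, each of which is an admissible cell. A *model* $F$ on $Q$ is obtained by splitting these cells repeatedly and coloring each nonempty final cell with a polynomial. The degree may vary from cell to cell, from zero up to $d=CL^4$. Constant colors describe uniform regions, and higher degrees describe the profiles of blurred boundaries. We write $|F|$ for the total number of coefficients.

The estimate $\hat I_Q$ is a solution of
$$\min_F\ \|I-F\|_Q^2+\lambda|F|, \tag{3}$$
where $\|\cdot\|_Q^2$ is the sum of squares over $Q$ and $\lambda>0$.

## 4. Analysis

We first solve Problem (3) exactly. We then show that its models can imitate every blurred scene. Throughout, $\Lambda$ denotes a factor of the form
$$\Lambda=L^{\,C\log(2L/\log V)},$$
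where $C$ may increase from one occurrence to the next.

### 4.1. Optimization

> **Algorithm 1: Optimization of all windows**
>
> 1. Compute the least-squares moments of every admissible cell.
> 2. Order the cells by width, and then by the sum of the lengths of their vertical sides. For each cell $T$ in this order:
>    - Let $\mathrm{fit}(T)$ be the minimum, over $0\le j\le d$, of the squared residual at degree $j$ plus $\lambda\binom{j+2}{2}$. Let it be zero if $T$ is empty.
>    - Let $\mathrm{cost}(T)$ be the minimum of $\mathrm{fit}(T)$ and of $\mathrm{cost}(T_1)+\mathrm{cost}(T_2)$ over all splits of $T$.
> 3. To report $\hat I_Q$, follow the minimizing choices from the dyadic rectangles of $Q$.

**Theorem 1.** *Algorithm 1 builds its table with $NV^5L^{O(1)}$ arithmetic operations, and it has the following guarantees.*

*(a) For every input $I$, window $Q$, blur $\phi$ and scene $g$ with $k$ edges,*
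$$\|I-\hat I_Q\|_Q^2+\lambda|\hat I_Q|\le\big(\|I-\phi*g\|_Q+N^{-2}\big)^2+\lambda k\Lambda .$$

*(b) Let $I=f+\xi$ satisfy (1), let $0<\theta<1$, and set $\lambda=C\sigma^2L/\theta^2$. With probability at least $1-N^{-5}$, simultaneously for all $Q,\phi,g$,*
$$\|\hat I_Q-f\|_Q^2+\lambda|\hat I_Q|\le\frac{1+\theta}{1-\theta}\Big[\big(\|f-\phi*g\|_Q+N^{-2}\big)^2+\lambda k\Lambda\Big].$$

Two choices of $V$ are of interest, where $0<\varepsilon\le1$ is fixed:

| $V$ | Running time | $\Lambda$ |
|---|---|---|
| $N^{\varepsilon/6}$ | $O(N^{1+\varepsilon})$ | $(\log N)^{O(\log(2/\varepsilon))}$ |
| $2$ | $N(\log N)^{O(1)}$ | $(\log N)^{O(\log\log N)}$ |

The fitting error of the scene is not multiplied by $\Lambda$ in either part. This matters at low SNR, where $\|I-\phi*g\|^2$ is mostly noise and a constant-factor approximation to it would say very little.

*Proof Sketch.* (The complete proof is in Section S4.) Theorems 2 and 3 below give a model of size $k\Lambda$ that matches $\phi*g$ to within $N^{-3}$ at every pixel. Comparing $\hat I_Q$ with this model gives (a). A uniform bound on the projections of the noise then gives (b). ∎

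### 4.2. Following the Boundaries

The admissible cells are chosen before the image is seen. Nevertheless, they can follow any planar subdivision.

**Theorem 2.** *Let $\Sigma$ be a set of $K$ non-crossing segments. Every dyadic rectangle can be split into at most $(K+1)\Lambda$ admissible cells, each having all its pixels within distance $3L$ of a single face of $\Sigma$.*

*Proof Sketch.* (The complete proof is in Section S2.) Given a cell with unit $u$, we first partition it with exact cuts, so that each segment meets only $O(L^2)$ nodes of the tree. We imitate that tree with cells rounded *inward*. What is left over consists of slivers of thickness $O(uL)$, each inside one exact node. Because they are inside, their total number of incidences with segments is $O(L^2(K+1))$. A sliver can afford a unit of about $(u/V)^{5/6}$, so we repeat with that unit. After $O(\log(2L/\log V))$ stages the unit is one. ∎

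### 4.3. Absorbing the Blur

Theorem 2 leaves an uncertainty of $3L$ pixels around each segment. Counting this band as error would give a bound that grows with the length of the boundary. The next theorem removes that loss.

**Theorem 3.** *For every blur $\phi$ and scene $g$ with $k\le N$ edges, there is a set $\Sigma$ of $O(kL^2)$ non-crossing segments with the following property. On the pixels within distance $3L$ of any one face of $\Sigma$, the image $\phi*g$ is within $N^{-3}$ of a polynomial of degree at most $d$.*

*Proof Sketch.* (The complete proof is in Section S3.) Away from vertices, two edges that come close must be nearly parallel, since they cannot cross. On a long thin tile around an edge, the blurred image is therefore an analytic function of the rescaled coordinates. Merging nearly identical tiles leaves $O(kL)$ of them, with few overlaps. Their sides form $\Sigma$. ∎

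## 5. Applications

In this section we take $\theta=1/2$ and $\sigma\ge1/N$, and we work on the event of Theorem 1(b). We write $\hat I=\hat I_\Omega$.

**Boundary-aware smoothing.** If $f=\phi*g$ for a scene with $k$ edges, then
$$\|\hat I-f\|^2\le\sigma^2k\Lambda,\qquad |\hat I|\le k\Lambda . \tag{4}$$
Clipping $\hat I$ to $[0,1]$ bounds its expected error by $\min\{N,\sigma^2k\Lambda\}$. This is optimal up to the factor $\Lambda$.

**Proposition 1.** *Let $4\le k\le N$, let $\phi=G_1$, and let the noise be white and Gaussian. There is a fixed set of at most $k$ edges such that every estimator has expected squared error at least $c\min\{N,\sigma^2k\}$ for some coloring of its faces.*

Thus not knowing the boundaries costs at most a factor $\Lambda$ in worst-case error, at every noise level $\sigma\ge1/N$.

**Boundary detection.** Suppose that distinct colors of $g$ differ by at least $\mu$. Call a pixel *pure* if blurring changes its color by at most $\mu/4$. Rounding $\hat I$ to the nearest color of $g$ can mislabel a pure pixel only if $|\hat I-f|\ge\mu/4$ there. By (4), at most $\sigma^2k\Lambda/\mu^2$ pure pixels are mislabeled. This count does not depend on the length of the boundary.

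**Junctions at every scale.** A generalized $M$-junction [1], cut off by a distant frame, is a scene with at most $M+4$ edges. Theorem 1(b) therefore gives, for every window and every $M$,
$$\|\hat I_Q-f\|_Q^2\le C\inf_{M\text{-junctions }g}\|f-\phi*g\|_Q^2+\sigma^2M\Lambda .$$
The vertex may lie anywhere, and the wedges may be arbitrarily narrow. One run of the algorithm serves all positions, all patch sizes and all $M$.

Tilings by squares cannot match (4), even if each square holds a full junction.

**Proposition 2.** *Let $M\ge2$, $C\le\sigma\le cn/M$ and $\phi=G_1$. There is a scene with $O(M)$ edges such that every tiling by $P$ axis-parallel squares, each holding an $M$-junction with constant colors, gives an image $F$ with*
$$\|F-\phi*g\|^2+\sigma^2P\ge c\,\sigma\sqrt N/M .$$

The left side is the benchmark used in oracle inequalities for wedgelets, which correspond to $M=2$. For fixed $M$ and $\sigma$ it grows like $\sqrt N$, while (4) is polylogarithmic.

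**Curved contours.** The model also handles curves without penalizing their corners or junctions.

**Proposition 3.** *Let $g$ take values in $[0,1]$ and be constant on the faces of $A$ convex arcs in $[0,n]^2$, each turning by at most $\pi/2$. If $f=\phi*g$, then*
$$\|\hat I-f\|^2\le\Lambda\big(A^{5/3}\sigma^{4/3}N^{1/3}+A^2\sigma^2\big).$$

For fixed $A$, the leading term per pixel is the classical rate $(\sigma^2/N)^{2/3}$ for sharp $C^2$ contours [6, 9], up to the factor $\Lambda$. Here the curvature may be unbounded, and the arcs may cross, touch or form cusps.

## 6. Limitations

The powers of $\log N$ are large, and we have not implemented the algorithm. The result settles what is possible asymptotically and does not offer a practical replacement for [1]. Some Gaussian blur is needed for (4): for perfectly sharp, point-sampled edges, aliasing enters Theorem 1 as model mismatch. The output is a partition with up to $\Lambda$ coefficients per true edge, not a minimal list of edges and vertices. Finally, we do not know whether the running time per pixel and the factor $\Lambda$ can both be polylogarithmic.

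---

# Supplemental Material

## S1. Properties of digital lines

The *natural unit* of a line with slope $m$ is the least unit $v$ with $h(v)\ge m$. A *piece* of a line is any line obtained from it by repeated halving. We often use $h(2u)\ge2h(u)$, and $h(u)\ge Wu$ for $u\ge1$.

**Lemma 1.** *Consider a line with end heights $a,b$, slope $m$ and natural unit $v$.*

*(a) Raising an end height lowers none of its heights. If $a=b$, all heights equal $a$.*

*(b) If $(a+b)/2$ is a multiple of $v$, it is the midpoint height. If $v=1$, the midpoint height is $\lfloor(a+b)/2\rfloor$.*

*(c) Every piece has slope at most $h(2v)$. Every interior height is a multiple of $\max\{1,v/4\}$. Every height is on the chord or less than $2vL$ below it.*

*(d) Every pixel of a cell is within distance $2L$ of the cell's outline.*

*Proof.* Raising $a$ or $b$ by one raises $(a+b)/2$ by $1/2$ and changes $m$ by at most $1/\ell\le1/2$. So no term of (2) decreases, and monotonicity follows by recursion. If $a=b$, the term $u=1$ equals $a$ and no term is larger. This proves (a).

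All terms of (2) are at most $(a+b)/2$, and the term $u=v$ equals $\lfloor(a+b)/2\rfloor_v$. This gives (b), and shows that the midpoint is less than $v$ below the chord. If $u\le v/4$, then
$$m-h(u)>h(v/2)-h(v/4)\ge Wv/4\ge v,$$
so that term is not the maximum. Hence the midpoint height is a multiple of $\max\{1,v/2\}$.

Halving a piece of width $\ell'$ and natural unit at most $2v$ changes its slope by less than $4v/\ell'$. These changes sum to less than $4v$ over $\ell'=2,4,\dots$. By induction, every piece has slope within $4v$ of $m$. This slope is at most $h(v)+4v\le h(2v)$. If $v\ge4$, it also exceeds $h(v/2)-4v\ge h(v/4)$. So all pieces have natural units between $v/2$ and $2v$. Applying the previous paragraph at each of at most $L$ levels proves (c).

For (d), a pixel outside the outline is in an interior column, less than $2vL$ below the bottom chord. If $v=1$, we are done. Otherwise $2vL\le h(v/2)<m$, so the pixel is within horizontal distance one of that chord. ∎

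## S2. Complete proof of Theorem 2

If $K>N$, bisect the rectangle into runs and cut these into single pixels as in Lemma 3. We may therefore assume $K\le N$.

Call a cell *finished* if all its pixels are within $3L$ of one face of $\Sigma$. For a trapezoid $\tau$, let $K_\tau$ be the number of segments that meet its interior. We begin with three lemmas.

### The reference tree

Let $\tau_0$ be a trapezoid over a dyadic interval, with vertical sides and nonempty interior. Clip the segments to $\tau_0$. Build a tree of exact trapezoids, rooted at $\tau_0$, by treating each node $\tau$ over an interval $J$ as follows.

- If $K_\tau=0$ or $|J|=1$, the node is a leaf.
- Otherwise, call a segment *long* if it meets the interior of $\tau$ and its horizontal projection contains $3J$. If there are long segments, cut along the median one in vertical order.
- If there are none, bisect $\tau$ vertically.

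The top and bottom of a node lie on sides of $\tau_0$ or on earlier cuts. A long segment crosses neither, so each cut produces two trapezoids with nonempty interiors.

**Lemma 2.** *The nodes satisfy $\sum_\tau(K_\tau+1)=O(L^2(K_{\tau_0}+1))$. In each child of a cut, the lengths of the two vertical sides differ by a factor of at most two.*

*Proof.* Suppose that a segment $e$ meets the interior of a node over $J$, and that $J$ is not the root interval. Then $e$ was not long at the bisected ancestor over the parent interval $J'$. So $e$ has an endpoint with abscissa in $3J'$. This leaves $O(1)$ intervals $J$ of each length.

Fix such a $J$, or the root interval. Two nodes over $J$, neither an ancestor of the other, are separated by a segment that spans $J$. Since $e$ cannot cross that segment, the nodes over $J$ whose interiors it meets form a chain. Each step down the chain at least halves the number of long segments, so the chain has length $O(L)$.

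Thus each segment contributes $O(L^2)$ to $\sum_\tau K_\tau$. Every internal node has $K_\tau\ge1$, so there are at most $1+2\sum_\tau K_\tau$ nodes. This proves the first claim.

The top and bottom of a child of a cut extend over $3J$ without crossing. Their gap is therefore a nonnegative affine function on $3J$. Each end of $J$ is the midpoint of the other end and an end of $3J$, which gives the factor of two. ∎

### Cells with one pixel per row

Call an admissible cell *monotone* if it can be bisected repeatedly down to admissible runs, and its columns occupy disjoint ranges of heights in increasing or decreasing order. An admissible run is monotone.

**Lemma 3.** *Let $T$ be monotone. Let $\gamma$ be a non-horizontal side, possibly a single point, of a trapezoid $\tau$ with nonempty interior. Suppose that each pixel of $T$ is within $3L$ of the point of $\gamma$ nearest to it in height. Then $T$ can be split into $O(L(K_\tau+1))$ finished cells.*

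*Proof.* Bisect $T$ into runs. Cut each run repeatedly at the interior integer height divisible by the highest power of two. These cuts are allowed: if a run with unit $u$ is longer than $u$, the cut is at a multiple of $u$, and if its length is $u\ge2$, the run and its halves are admissible with unit $u/2$. We obtain a tree of depth at most $2L+1$ whose nonempty leaves are single pixels. Each node holds pixels that are consecutive in height.

If $\gamma$ is a point, $T$ is already finished. Otherwise, the segments that meet the interior of $\tau$ touch $\gamma$ in at most $K_\tau$ points. These divide $\gamma$ into arcs. Every compact part of an open arc has a one-sided neighborhood in $\tau$ that is free of segments, so each arc lies in the closure of one face.

Group the pixels by the arc containing their nearest point in height. There are at most $K_\tau+1$ consecutive groups. Split a node of the tree only if it meets two groups. Each boundary between groups causes at most $2L+1$ splits, and all resulting cells are finished. ∎

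For a unit $u\ge2$, set $t=16uL$. A *$u$-sliver* is a cell with corner heights in $(u/2)\mathbb Z$, thickness at most $t$, and slopes at most $h(u/2)$. It is *steep* if one of its slopes exceeds $4t$.

**Lemma 4.** *A nonempty steep $u$-sliver with outline $\tau$ can be split into $O(L(K_\tau+1))$ finished cells.*

*Proof.* Let $m>4t$ be the larger slope and $v\le u/2$ its natural unit. The signed slopes differ by at most $t$. So both lines rise or both fall, and both slopes exceed $3m/4>3t$. The other line therefore has natural unit at least $v/2$.

By Lemma 1(c), both lines are less than $2vL\le t$ below their chords. All their heights are multiples of $u'=\max\{1,v/8\}$, and all their pieces have slope at most $h(2v)\le h(16u')$. Cells obtained by bisection have thickness at most $2t<m\le h(v)$. They are therefore admissible with unit $u'$.

Let $\beta$ and $\alpha$ be the bottom and top chords. The pixels in column $x$ have heights in $[\beta(x)-t,\beta(x)+t]$. These ranges are disjoint and ordered, so the sliver is monotone.

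If the lines rise, these heights are between $\beta(x-1)$ and $\beta(x+1)$, and in the first column they are between $\beta(x)$ and $\beta(x+1)$. If the lines fall, the heights are in $[\alpha(x)-2t,\alpha(x)]\subseteq[\alpha(x+1),\alpha(x)]$. In either case one of the chords is within horizontal distance one of every pixel. Apply Lemma 3 to that chord. ∎

### The stages

A *$u$-input* is a cell with corner heights in $u\mathbb Z$ whose thickness and slopes are at most $h(u)/8$. A dyadic rectangle of height $u$ is a $u$-input. An input of width one is handled by Lemma 3.

For any other input, build the reference tree of its outline $\tau_0$. Every trapezoid with vertical sides and width at least one inside $\tau_0$ has thickness at most $h(u)/8$ and slopes at most $h(u)/4$. Below, we omit any cut that would leave a part of thickness zero, and we discard cells of thickness zero, which contain no pixels.

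**A stage with $u\ge2$.** We have $h(u)/4\le h(u/2)$. So every cell whose outline is inside $\tau_0$ and whose corner heights are in $(u/2)\mathbb Z$ is admissible. If its corner heights are in $u\mathbb Z$, then by Lemma 1(b) its bisection bisects its outline exactly.

Put $E=uL$. Call a node *thick* if its thickness exceeds $8E$. We walk down the reference tree, keeping a *core* for each visited node $\tau$. This is a cell over the same interval, with corner heights in $u\mathbb Z$ and outline inside $\tau$. After $j$ bisections, its corners are within $u(1+j/2)\le E$ of those of $\tau$. The core of the root is the input. At a visited node we apply the first case that holds.

1. *$K_\tau=0$.* The interior of $\tau$ lies in one face, so the core is finished by Lemma 1(d).

2. *$\tau$ is not thick.* Set the core aside as a $u$-sliver.

3. *$\tau$ is bisected.* Bisect the core. If the halves are runs, they lie in the left sides of the children, and we apply Lemma 3.

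   Otherwise, round the two midpoint heights inward to multiples of $u$. There is room to do so, because at the midpoint $\tau$ has vertical extent greater than $4E$, and the core greater than $2E$. Two cuts in each half produce the cores of the children, and at most four $u$-slivers in all. The corner error grows by at most $u/2$.

4. *$\tau$ is cut.* At either end of the interval, let the core occupy the heights $[p,p']$, and let the cut have height $z$. If the lower child is thick, give it the core with side
$$[\,p,\ \min\{p',\lfloor z\rfloor_u\}\,].$$
   If the upper child is thick, give it the core with side
$$[\,\max\{p,\lceil z\rceil_u\},\ p'\,].$$
   By Lemma 2, both vertical sides of a thick child are longer than $4E$, so these intervals are nonempty. They lie inside the child. Their corner errors are at most the larger of $u$ and the previous error.

   What remains of the core is one cell. Its thickness is at most $u$, $8E+u$ or $16E$, according to whether two, one or none of the children are thick. Set it aside as a $u$-sliver, and visit only the thick children.

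Each visited node $\tau$ thus produces $O(1)$ finished cells, runs and slivers. The outline of each such sliver is inside $\tau$, so at most $K_\tau$ segments meet its interior.

Steep slivers are handled by Lemma 4. Any other sliver has thickness and slopes at most $64uL$. Let $u'$ be the least unit with $h(u')\ge512uL$. Since $h(u/2)\ge Wu/2\ge512uL$, we have $u'\le u/2$, and the sliver is a $u'$-input. If $u'>1$, minimality gives $h(u')<2^{6/5}\cdot512uL$. Hence
$$u'\le\max\{1,(u/V)^{5/6}\}. \tag{5}$$

**The stage with $u=1$.** Here we follow the whole reference tree. When a node is bisected, bisect its cell. When a node is cut, round the end heights of the cut down, clamp them to the vertical sides of the cell, and cut there.

We claim that after $j$ bisections the corners of a cell are within $1+j/2\le L$ of those of its node. Given this bound at a node, the cell has slopes at most $W/4+2L\le h(1)$ and thickness at most $W/8+2L$. It is therefore admissible with unit one, and by Lemma 1(b) a bisection adds at most $1/2$ to the error. Clamping takes the median of three numbers, which is 1-Lipschitz in the maximum norm. So a cut leaves an error of at most the larger of one and the previous error. This proves the claim. For runs we track only the left corners.

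At a leaf of width at least two we have $K_\tau=0$. By Lemma 1(d), all pixels of the cell are within $2L+L$ of $\tau$, so the cell is finished. At a leaf of width one, apply Lemma 3 to the left side of $\tau$.

**Counting.** Suppose that every input with at most $j$ stages remaining can be split into $B_j(K_{\tau_0}+1)$ finished cells. Lemmas 2–4 allow us to take
$$B_1=O(L^3),\qquad B_{j+1}\le CL^2\max\{B_j,L\}.$$
By (5), each stage multiplies $\log u$ by at most $5/6$, and once $u\le V$ the next unit is one. Starting from $u\le n$, there are $O(\log(2L/\log V))$ stages. The number of finished cells is therefore at most $(K+1)\Lambda$. ∎

## S3. Complete proof of Theorem 3

In this section we measure length in multiples of $3L^2s$, which is at least $3L$ pixels. After this rescaling, $s=1/(3L^2)$, the measure $\nu$ is supported in a disc of radius less than $1/2$, and $G_s$ has mass
$$\delta=e^{-9L^4/8}$$
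outside the disc of radius $1/2$. It suffices to treat the pixels within distance one of each face.

Set $g$ to zero outside a square that contains the image with a margin of one. This changes the pixel values by at most $\delta$. It leaves a scene with $O(k)$ edges in a square of side $O(n)$.

### The tiles

We describe the construction for edges of slope at most one. For the other edges, exchange the coordinates.

Let an edge $e$ lie on the line $y=p_e(x)$, and let $J$ be a dyadic interval with $|J|\ge16$ that meets its projection. Call $J$ *clear* for $e$ if the box
$$\{x\in3J,\ |y-p_e(x)|\le60\}$$
contains no vertex. In that case $e$ spans $3J$.

Take the part of $e$ over each maximal clear interval. Its *signature* consists of the choice of coordinate, the interval, and the integer parts of its two end heights. Keep one part for each signature that occurs. Also keep one vertex from each unit grid square that contains a vertex. Call the retained parts and vertices *spines*. They are non-crossing.

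The *tile* of a segment spine is its Minkowski sum with $[-3,3]^2$. The tile of a vertex spine is its sum with $[-100,100]^2$.

**Lemma 5.** *The tiles cover every point within distance two of an edge. There are $O(kL)$ tiles and $O(kL^2)$ intersecting pairs of tiles.*

*Proof.* An edge point over a clear interval is within distance one of a segment spine. For any other edge point, the interval of length 16 containing it is not clear, so there is a vertex within 92 in each coordinate. This proves the covering claim.

There are $O(L)$ possible lengths for a clear interval. Fix one. If $J$ is maximal for $e$, the box of its parent $J'$ contains a vertex $z$. For each edge, only $O(1)$ such intervals $J'$ have $5J'$ not spanned by that edge. These account for $O(k)$ parts.

For the remaining parts, fix the pair $(z,J')$, for which there are $O(k)$ choices. Two edges associated with this pair have a gap of at most 120 at the abscissa of $z$, which lies in $3J'$. The gap is affine and does not change sign on $5J'$, so its slope is at most $120/|J'|$. The gap is therefore at most 360 over $J'$. Each pair $(z,J')$ thus accounts for $O(1)$ signatures. In total there are $O(kL)$ spines.

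Next, only $O(L)$ spines pass within a fixed distance of any given point. Indeed, there are $O(1)$ such vertex spines, and $O(1)$ possible intervals $J$ of each length. Two such segment spines over the same $J$ have a gap of $O(1)$ at some point of $J$, because their slopes are at most one. Their edges span $3J$ without crossing, so the gap is $O(1)$ throughout $J$. Hence only $O(1)$ signatures occur for each $J$.

If two tiles intersect, their spines are at distance $O(1)$. The distance between non-crossing segments is attained at an endpoint of one of them. Each of the $O(kL)$ endpoints is near $O(L)$ spines, which bounds the number of pairs. ∎

Let $\Sigma$ consist of the sides of all tiles, subdivided where they meet, with duplicates removed. Tiles are convex and have at most six sides, so $\Sigma$ has $O(kL^2)$ segments. Each face of $\Sigma$ is either inside a tile or outside all tiles.

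### The polynomials

If a face is outside all tiles, its open 2-neighborhood is connected and meets no edge. So $g$ is constant there, and $\phi*g$ is within $\delta$ of that constant at distance at most one from the face.

For a face inside a tile, it suffices to approximate $G_s*g$ on the sum of the tile and $[-3/2,3/2]^2$. This is because convolution with $\nu$ increases neither the degree of a polynomial nor the uniform error.

We use the following consequence of Cauchy's estimates. If an entire function of two variables is bounded by $e^{O(L^4)}$ on the polydisc of radius two, then on $[-1,1]^2$ its Taylor polynomial of degree $d$ has error at most
$$e^{O(L^4)}\sum_{j>d}(j+1)2^{-j}\le\delta, \tag{6}$$
provided the constant in $d=CL^4$ is large enough.

**Vertex tiles.** The function $G_s*g$ is entire, and $|(G_s*g)(z+iw)|\le e^{|w|^2/(2s^2)}$ for real vectors $z,w$. The region has constant size, so (6) applies after translation and rescaling by a constant.

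**Segment tiles.** Let the spine be the part of $e$ over a clear interval $J$ with center $x_J$. Use the coordinates
$$X=(x-x_J)/|J|,\qquad Y=y-p_e(x).$$
The region of interest, together with its $1/2$-neighborhood, lies in the box $B=\{|X|\le1,\ |Y|\le10\}$.

Let another edge meet $B$. It cannot do so at $Y=0$, since it would cross $e$ or have a vertex there. Follow it from a point of $B$ in a direction in which $|Y|$ does not increase. While $|X|\le3/2$, it can neither end nor reach $Y=0$, because $J$ is clear. It therefore travels at least $1/2$ in $X$ while $|Y|$ falls by at most 10.

So the edge lies on a line $Y=a+bX$ with $|b|\le20$. This line has $|Y|\le60$ for $|X|\le3/2$, and clearness implies that the edge spans that whole range.

The edges meeting $B$, including $e$, are thus vertically ordered, and they divide $B$ into convex layers. Almost everywhere on $B$, the scene equals
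$$\tilde g=c_0+\sum_j(c_j-c_{j-1})\,\mathbf 1\{Y>a_j+b_jX\},$$
with $O(k)$ terms, $c_j\in[0,1]$, $|a_j|\le60$ and $|b_j|\le20$. Use this formula to define $\tilde g$ on the whole plane. On the region of interest, $G_s*g$ and $G_s*\tilde g$ differ by $O(k\delta)$. Moreover,
$$G_s*\tilde g=c_0+\sum_j(c_j-c_{j-1})\,\Phi\Big(\frac{Y-a_j-b_jX}{s_j}\Big),\qquad s_j\ge s,$$
where $\Phi$ is the standard normal distribution function.

The function $\Phi$ is entire, with $|\Phi(\zeta)|\le1+|\zeta|e^{|\zeta|^2/2}$. On the polydisc of radius two in $(X,Y/10)$, all its arguments are $O(L^2)$. Since $k\le N$, the sum is bounded by $e^{O(L^4)}$, and (6) applies.

In every case the total error is $O(k\delta)\le N^{-3}$. ∎

## S4. Complete proof of Theorem 1

**Running time.** Fix a unit $u$ and a width $\ell$. The number of lines with end heights in $u\mathbb Z$ and slope $O(h(u))$ is
$$O\Big(\frac n\ell\cdot\frac nu\cdot\frac{\ell h(u)}u\Big)=O\Big(\frac{Nh(u)}{u^2}\Big). \tag{7}$$
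Given the bottom of an admissible cell, there are $O((h(u)/u)^2)$ choices for its top, and as many for a cut. So the number of cells and splits for this $u$ and $\ell$ is
$$O\big(Nh(u)^5/u^6\big)=O(NW^5).$$
There are $O(L^2)$ pairs $(u,\ell)$.

The least-squares fits need sums over each cell of $L^{O(1)}$ fixed images: monomials, monomials times $I$, and $I^2$. For each of these images and each line, consider the sum over the pixels below the line. The sum over a cell is the difference of two such sums. For a line of width one, the sum is a prefix sum in a column. For a wider line, it is the sum of the values for its two halves.

A line of an admissible cell with unit $u$ has natural unit $v\le16u$. By Lemma 1(c), all its pieces have end heights that are multiples of $u'=\max\{1,v/16\}$, and slopes at most $h(32u')$. By (7), only $O(NWL^2)$ lines are ever needed, and we compute each sum once.

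Each fit then takes $L^{O(1)}$ operations. The two parts of a split precede their parent in the order of Algorithm 1, so the recursion solves (3) exactly. The total cost is $NV^5L^{O(1)}$.

**A comparison model.** Fix $Q$, $\phi$ and $g$. If $k\le N$, take $\Sigma$ from Theorem 3 and apply Theorem 2 to each dyadic rectangle of $Q$. Color each nonempty cell with the polynomial of its face. If $k>N$, use single pixels with their exact values. In either case we get a model $F$ with
$$|F|\le k\Lambda,\qquad\|F-\phi*g\|_Q\le N^{-2}. \tag{8}$$
Part (a) follows from the optimality of $\hat I_Q$ and the triangle inequality.

**Noise.** Call a monomial of degree at most $d$, restricted to a cell, an *atom*. There are at most $N^C$ atoms. Let $\Pi$ be the projection onto the span of $D$ given atoms. The unit sphere of this span has a $1/2$-net of at most $5^D$ points, so (1) gives
$$\Pr\{\|\Pi\xi\|>2z\}\le5^De^{-z^2/(2\sigma^2)}.$$
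Take a union bound over all $D\ge1$ and all sets of $D$ atoms. With probability at least $1-N^{-5}$, every such projection satisfies $\|\Pi\xi\|^2\le C_0\sigma^2LD$, for an absolute constant $C_0$. Set $\lambda=2C_0\sigma^2L/\theta^2$.

Write $\hat I=\hat I_Q$ and take all norms over $Q$. Optimality gives
$$\|\hat I-f\|^2+\lambda|\hat I|\le\|F-f\|^2+\lambda|F|+2\langle\xi,\hat I-F\rangle .$$
The difference $\hat I-F$ lies in the span of $|\hat I|+|F|$ atoms. Hence
$$
\begin{aligned}
2\langle\xi,\hat I-F\rangle&\le\frac\theta2\|\hat I-F\|^2+\frac{2C_0\sigma^2L}{\theta}\big(|\hat I|+|F|\big)\\
&\le\theta\big(\|\hat I-f\|^2+\lambda|\hat I|\big)+\theta\big(\|F-f\|^2+\lambda|F|\big).
\end{aligned}
$$
Rearranging and using (8) proves (b). The event does not depend on $Q$, $\phi$ or $g$. ∎

## S5. Proofs for Section 5

*Proof of Proposition 1.* Let $b$ be the least power of two that exceeds a large constant and satisfies $4(n/b)^2\le k$. Divide the image into $P=(n/b)^2\ge ck$ blocks. Center a square of side $b/2$ in each block. Give square $j$ the color $a\omega_j$ on a black background, where $\omega_j\in\{0,1\}$ and $a=\min\{1,\sigma/b\}$.

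Changing one bit changes the blurred image by $O(a^2b^2)$ in squared norm. The corresponding Kullback–Leibler divergence is therefore $O(1)$. Assouad's lemma [17, Theorem 2.12] states that if all such divergences are at most $\kappa$, then every estimator of $\omega$ has worst-case expected Hamming error at least $Pe^{-\kappa}/4$.

On the central $b^2/16$ pixels of a square, its blurred indicator is at least $3/4$, and the other blurred indicators sum to at most $1/4$. So the squared distance between two of the images is at least $ca^2b^2$ times their Hamming distance. Decoding an estimate to the nearest of these images shows that its worst-case expected error is at least $cPa^2b^2=c\min\{N,\sigma^2P\}$. ∎

*Proof of Proposition 2.* Let $w=\lceil\sigma\rceil$. Take $2M+3$ adjacent horizontal bands of height $w$ that cross the image and alternate between black and white. Their total height is $H=(2M+3)w\le n$.

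Squares of side less than $H$ meet at most $PH$ columns. In any other column, the bands meet at most two squares, so $F$ changes value at most $2M+1$ times across the bands. There are $2M+2$ intervals between the centers of consecutive bands, and $F$ is constant on at least one of them. That interval contributes squared error at least $cw$. Therefore
$$\|F-\phi*g\|^2+\sigma^2P\ge cw\max\{0,n-PH\}+\sigma^2P.$$
If $P\le n/(2H)$, the first term is at least $c\sigma n$. Otherwise the second is at least $c\sigma n/M$. ∎

*Proof of Proposition 3.* For an integer $j\ge1$, divide each arc into $O(j)$ parts, each of length at most $n/j$ and turning by at most $1/j$. Each part lies in the triangle formed by its chord and its end tangents, which has area $O(N/j^3)$.

The sides of these triangles form $2A$ convex chains with $O(j)$ segments each. A line meets a convex chain in at most two points or along a segment, so the arrangement of the chains has $O(A^2j)$ edges. Let $g'$ equal $g$ on the faces outside all triangles, and zero on the others. Then $g'$ is a scene with $O(A^2j)$ edges, and $\int|g-g'|=O(AN/j^2)$.

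Since $|g-g'|\le1$ and $\sup_z\sum_{x\in\Omega}\phi(x-z)=O(1+s^{-2})=O(L^2)$, we have
$$\|\phi*g-\phi*g'\|^2=O(L^2AN/j^2).$$
Apply Theorem 1(b) to $g'$ with $j=\lceil(N/(A\sigma^2))^{1/3}\rceil$. ∎
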